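# The Worst-Case Bias of Scrambled-Net Quantile Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan, Li, Nakayama and Tuffin showed that the average of $r$ randomized quasi-Monte Carlo quantile estimators is in general inconsistent when the point-set size $m$ is fixed, because each estimator is biased. We determine how slowly this bias can vanish as $m$ grows. We normalize the response to be uniformly distributed, so that the Monte Carlo bias is at most $1/m$. For linearly scrambled base-2 digital nets of fixed dimension $d$ and bounded quality parameter, the worst-case bias lies between $cm^{-3/4}$ and $Cm^{-3/4}\log m$. For response functions with Hölder exponent $\alpha\le1$, $\alpha<d$, and a large enough fixed Hölder constant, it is $m^{-3/4-\alpha/(4d)}$ up to logarithmic factors. For one fixed function in this class, the coverage of the usual confidence interval tends to zero along a sequence of sizes whenever $r\gg m^{(1-\alpha/d)/2}(\log m)^4$. Under nested scrambling, one-dimensional $(0,\nu,1)$-nets have bias at most $1/m$. For Faure nets of suitable sizes and measurable responses, however, the bias can exceed $cm^{-5/6}$ when $d=3$, and this exponent tends to $3/4$ as $d$ grows.

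## 1 INTRODUCTION

Let $Y=w(\mathbf U)$ be the output of a simulation driven by a uniform vector $\mathbf U$ in $[0,1)^d$, and let $\xi$ be its $p$-quantile. *Randomized quasi-Monte Carlo* (RQMC) estimates $\xi$ from $r$ independent randomizations of a low-discrepancy set of $m$ points. Kaplan, Li, Nakayama and Tuffin [7] study two ways of doing so. The *averaged* estimator is the mean of the $r$ sample quantiles, and it comes with a simple *confidence interval* (CI). The *pooled* estimator is the sample quantile of all $rm$ outputs.

For fixed $m$ and $r\to\infty$, the authors of [7] obtain a central limit theorem (CLT) for the pooled estimator. They also show that bias generally makes the averaged estimator converge to a wrong value. They suggest letting $m$ grow as well, and they leave open how fast it has to grow relative to $r$.

The answer depends on the rate at which the bias of one sample quantile vanishes. For *Monte Carlo* (MC) with a regular output distribution, this rate is $1/m$. The remainder in the Bahadur representation has the much larger size $m^{-3/4}$ [2, 9], but its mean nearly cancels. Scrambled nets have variance at most a constant times that of MC for every integrand [17], so one might expect the same cancellation for them.

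To our knowledge, earlier work does not decide this. The two ways of combining replications are compared for correlation-induction methods in [1], and [3] treats Latin hypercube sampling. He and Wang [6] bound the error of a net-based quantile estimator, and hence its bias, by $O(m^{-1/d})$ for Lipschitz $w$. Reference [11] smooths the problem by conditioning. Joint growth conditions on $m$ and $r$ are given in [12] for means, where there is no bias, and [13] gives a CLT for smooth functions of means.

We show that the cancellation can fail, so that the bias is as large as the Bahadur remainder itself. All of our examples have $Y$ exactly uniform on $[0,1]$.

* For every RQMC method whose variance is at most a constant times that of MC, the bias is $O(m^{-3/4}\log m)$. For scrambled nets and $\alpha$-Hölder responses, it is $O(m^{-3/4-\alpha/(4d)}\log m)$ (Theorem 1).
* These exponents are attained under linear scrambling of *every* base-2 digital net with bounded quality parameter, provided that $\alpha<d$ and the Hölder constant allowed is large enough (Theorem 2). This covers linearly scrambled Sobol' points, the default method suggested in [18].
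* In that setting, averaging obeys our error bound for pooling up to $r\approx m^{(1-\alpha/d)/2}$ and, apart from logarithms, no further. With $r=m$ it can be polynomially worse than averaging MC quantiles (Corollary 1).
* Nested scrambling restores the rate $1/m$ for $(0,\nu,1)$-nets (Proposition 2). It does not do so for Faure nets with $d\ge3$ and measurable responses (Theorem 3).

Linear and nested scrambling give every integrand the same variance, although their error distributions are known to differ [19]. The CLT of [7] for the pooled estimator is therefore the same for both. Our results show that, already for $d=1$, their worst-case quantile biases have different exponents.

Section 2 fixes notation, and Section 3 proves the upper bound. Section 4 isolates the mechanism that creates bias. Sections 5 and 6 realize this mechanism for linear and nested scrambling, and Section 7 lists what remains open.

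## 2 MATHEMATICAL BACKGROUND

Fix $0<p<1$. For $0\le\alpha\le1$ and $\Lambda\ge1$, let $\mathcal W_\alpha(\Lambda)$ be the set of Borel functions $w:[0,1)^d\to[0,1]$ such that $w(\mathbf U)$ is uniform on $[0,1]$ and
$$|w(\mathbf u)-w(\mathbf u')|\le\Lambda\|\mathbf u-\mathbf u'\|_\infty^\alpha\qquad(\mathbf u\ne\mathbf u').$$
The last condition is void for $\alpha=0$, and we then write $\mathcal W_0$. In these classes $\xi=p$. If a general response $w$ has a continuous cumulative distribution function (CDF) $F$, then $F\circ w\in\mathcal W_0$. Sample quantiles commute with $F$, so the normalization amounts to measuring errors on the probability scale.

Let $\mathbf X_1,\dots,\mathbf X_m$, $m\ge2$, be random points, each uniform on $[0,1)^d$. Let $\widehat\xi_m$ be the $\lceil mp\rceil$-th smallest of the values $w(\mathbf X_i)$, and write $\mathrm{Bias}[\widehat\xi_m]=E[\widehat\xi_m]-p$.

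Given $r$ independent copies of the point set, $\overline\xi_{m,r}$ denotes the averaged estimator and $\widetilde\xi_{m,r}$ the pooled one. RMSE stands for root mean squared error. For $r\ge2$, the CI considered in [7] is
$$J_{m,r}=\big(\overline\xi_{m,r}\pm z\,\widehat s/\sqrt r\big),\tag{1}$$
where $\widehat s^{\,2}$ is the sample variance of the $r$ quantile estimators and $z$ is a fixed normal quantile. For MC, $\widehat\xi_m$ is a uniform order statistic, so its absolute bias and its variance are both at most $1/m$.

For a Borel set $A$ of volume $|A|$, define
$$\Delta(A)=\#\{i:\mathbf X_i\in A\}-m|A|,$$
which has mean zero. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $I(\cdot)$ for an indicator. Throughout, we assume that
$$\|\Delta(A)\|^2\le\Gamma m|A|\quad\text{for all Borel }A.\tag{2}$$

A *$(t,\nu,d)$-net in base $b$* has $m=b^\nu$ points, with exactly $b^t$ of them in each $b$-adic box of volume $b^{t-\nu}$. Boxes are always axis-parallel. We consider two randomizations, both with infinite precision.

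* *Nested scrambling* [16] permutes each digit of each coordinate by a uniform random permutation. An independent permutation is used for every coordinate and every string of preceding digits.
* *Linear scrambling* [10] in base 2 replaces the digit vector $x_j$ of coordinate $j$ by $L_jx_j+S_j$ over $\mathbb F_2$. Here $L_j$ is lower triangular with unit diagonal. All entries below the diagonals, and all entries of the $S_j$, are independent fair bits.

We use three known facts. First, both randomizations give uniform points that almost surely form a $(t,\nu,d)$-net [10, 16]. Second, they give the same variances [10], and (2) holds with $\Gamma=b^t((b+1)/(b-1))^d$ [17]. Third, every such net satisfies
$$|\Delta(Q)|\le C(b,t,d)(\log m)^{d-1}\quad\text{for all boxes }Q;\tag{3}$$
see Chapter 4 of [15].

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $m$, $r$ or $w$. We put
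$$\gamma=\frac34+\frac{\alpha}{4d}.$$

## 3 AN UPPER BOUND ON THE BIAS

**Theorem 1** (a) Under (2), every $w\in\mathcal W_0$ satisfies $|\mathrm{Bias}[\widehat\xi_m]|\le Cm^{-3/4}\log m$, where $C$ depends only on $\Gamma$.

(b) Suppose also that the points almost surely form a $(t,\nu,d)$-net in base $b$. Then, for every $w\in\mathcal W_\alpha(\Lambda)$ and $r\ge1$,
$$|\mathrm{Bias}[\widehat\xi_m]|\le Cm^{-\gamma}\log m,\qquad \mathrm{RMSE}[\widetilde\xi_{m,r}]\le Cm^{-1/2-\alpha/(2d)}r^{-1/2},$$
where $C$ depends only on $\Gamma,b,t,d,\Lambda$.

### 3.1 The Bahadur Remainder

For $w\in\mathcal W_0$, set
$$V=m(w-p),\qquad T=m(\widehat\xi_m-p),\qquad D(v)=\Delta(\{V\le v\}).$$
For $-mp\le v\le m(1-p)$, the number of points with $V\le v$ is $mp+v+D(v)$. At least $mp$ points have $V\le T$, and fewer than $mp$ have $V<T$. Hence
$$-D(T)\le T\le-D(T-).\tag{4}$$
The scaled *Bahadur remainder* is $R=T+D(0)$, and $E[R]=E[T]=m\,\mathrm{Bias}[\widehat\xi_m]$. For a Borel set $A$, let
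$$D_A(v)=\Delta(A\cap\{V\le v\}),\qquad \Delta^*(A)=\sup_v|D_A(v)|.$$

The first lemma is the classical Rademacher–Menshov argument.

**Lemma 1** If $m|A|\le L$ and $L\ge2$, then $\|\Delta^*(A)\|\le C\sqrt L\log L$.

*Proof.* Choose $n$ with $L\le2^n<2L$. Since $V$ has no atoms, we can cut $A$ into $2^n$ slices of equal volume according to increasing $V$. Each slice has expected count at most 1. By monotonicity of counts, $\Delta^*(A)$ exceeds the largest value of $|D_A|$ at a cut point by at most 1.

An initial run of slices is a disjoint union of dyadic blocks of slices, with at most one block from each of $n+1$ levels. By Cauchy–Schwarz, its squared discrepancy is at most $n+1$ times the sum of the squared discrepancies of all blocks. By (2), this bound has expectation at most $(n+1)^2\Gamma L$. ∎

**Lemma 2** Let $\sigma\ge2$, suppose that $\|D(0)\|\le K\sigma$, and let $\mathcal E=\{|T|<\sigma^2\}$. The following hold with constants depending only on $\Gamma$ and $K$.

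(a) $E[T^2I(\mathcal E)]\le C\sigma^2$, $\;P(\mathcal E^c)\le C\sigma^{-2}$, and $E[|R|I(\mathcal E^c)]\le C\log m$.

(b) Let $2/\sigma\le\eta\le1$, and suppose that $m|A\cap\{|V|\le x\}|\le2\eta x$ for $\sigma\le x\le\sigma^2$. Then
$$\Theta(A)=I(\mathcal E)\max\{|D_A(T)-D_A(0)|,\ |D_A(T-)-D_A(0)|\}$$
satisfies $E[\Theta(A)]\le C\sqrt{\eta\sigma}\log\sigma$.

*Proof.* Let $x>0$. If $T>x$, then $D(x)<-x$. If $T<-x$, then $D(-x)\ge x$. Also $\|D(\pm x)-D(0)\|^2\le\Gamma x$ by (2). Chebyshev's inequality gives
$$P(|T|>x)\le P(2|D(0)|\ge x)+8\Gamma/x.$$
Integrating against $2x\,dx$ over $(0,\sigma^2)$ yields $E[\min(|T|,\sigma^2)^2]\le(4K^2+16\Gamma)\sigma^2$. This proves the first two claims of (a). Since $|T|\le m$,
$$E[|T|I(\mathcal E^c)]\le\sigma^2P(\mathcal E^c)+\int_{\sigma^2}^{\max(m,\sigma^2)}\Big(\frac{4K^2\sigma^2}{x^2}+\frac{8\Gamma}x\Big)dx\le C\log m.$$
Finally, $E[|D(0)|I(\mathcal E^c)]\le C$ by Cauchy–Schwarz. This completes (a).

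For (b), put $x_j=\min(2^j\sigma,\sigma^2)$ for $0\le j\le\lceil\log_2\sigma\rceil$, and define
$$W=\sum_j\frac{4\,\Delta^*(A\cap\{|V|\le x_j\})}{x_j}.$$
Given $|v|\le\sigma^2$, the least $j$ with $|v|\le x_j$ satisfies $x_j\le2(\sigma+|v|)$. Hence $|D_A(v)-D_A(0)|\le W(\sigma+|v|)$, and so $\Theta(A)\le W(\sigma+|T|)I(\mathcal E)$. Lemma 1 gives $\|W\|\le C\sqrt{\eta/\sigma}\log\sigma$. Now apply Cauchy–Schwarz and (a). ∎

### 3.2 Proof of Theorem 1

Apply Lemma 2 with $A$ the whole cube and $\eta=1$. By (4), $|R|I(\mathcal E)\le\Theta(A)$. Thus, whenever $\|D(0)\|\le K\sigma$,
$$E|R|\le C(\sqrt\sigma\log\sigma+\log m).\tag{5}$$
Taking $\sigma=2\sqrt m$ proves (a).

For (b), put $\sigma^2=4m^{1-\alpha/d}$. As in [6], partition the cube into $b$-adic boxes of volume $b^t/m$ and diameter at most $Cm^{-1/d}$. A box contributes to $\Delta(\{w\le y\})$ only if it meets both $\{w\le y\}$ and its complement. Such boxes lie in $\{|w-y|\le Cm^{-\alpha/d}\}$, so their total volume is at most $C\sigma^2/m$.

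It follows from (2) that $\|D(0)\|\le C\sigma$, and (5) gives the bias bound. It also follows that $\sup_v|D(v)|\le C\sigma^2$, so $|T|\le C\sigma^2$ by (4). Lemma 2(a) then gives $E[T^2]\le C\sigma^2$.

The union of $r$ independent copies satisfies (2) with $rm$ in place of $m$. It satisfies the two bounds on $D$ with $r\sigma^2$ in place of $\sigma^2$. The same argument therefore gives $\mathrm{RMSE}[\widetilde\xi_{m,r}]\le C\sqrt r\,\sigma/(rm)$. ∎

## 4 A MECHANISM THAT CREATES BIAS

Start with a response whose sublevel sets have negligible discrepancy. Raise its values on a set $A$ to far above the quantile. Then $T$ is close to $\Delta(A)$, whose size we call $\sigma$.

Next, raise the values on a much smaller set $B$ to about $V=x\sigma$. Whether the points in $B$ fall below the sample quantile now depends on whether $\Delta(A)>x\sigma$. A bias appears if this event is correlated with $\Delta(B)$. That can happen even when $\Delta(A)$ and $\Delta(B)$ are uncorrelated.

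**Proposition 1** Let $w\in\mathcal W_0$, $2\le\sigma\le m$, $2/\sigma\le\eta\le1$, $0<\theta\le1$ and $x_1<x_2$. Let $A,B$ be disjoint Borel sets with $m|A|\le6\sigma^2$ and $m|B|\le\sigma$. Assume that

(i) almost surely, $|\Delta(\{V\le v\}\cup A\cup B)|\le\sqrt{\eta\sigma}$ for all $|v|\le\sigma^2$;

(ii) $m|A\cap\{V\le\sigma^2\}|\le\eta\sigma^2$, and $m|A\cap\{|V|\le x\}|\le2\eta x$ for $\sigma\le x\le\sigma^2$;

(iii) the set $B'=B\setminus\{x_1\sigma\le V\le x_2\sigma\}$ satisfies $m|B'|\le\eta\sigma$.

Put $\pi=P(x_1-\theta\le\Delta(A)/\sigma\le x_2+\theta)$. Then, with $C$ depending only on $\Gamma$,
$$\Big|E[T]+E\big[\Delta(B)I(\Delta(A)>x_2\sigma)\big]\Big|\le C\theta^{-1}\sqrt{\eta\sigma}\,(\log m)^2+2\|\Delta^*(B)\|\sqrt\pi.\tag{6}$$

*Proof.* Let $\kappa(v)=\Delta(\{V\le v\}\cup A\cup B)$. By additivity,
$$D(v)=\kappa(v)-\Delta(A)-\Delta(B)+D_A(v)+D_B(v).\tag{7}$$
In particular $\|D(0)\|\le C\sigma$, so Lemma 2 applies. On $\mathcal E$, (4) and (7) give
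$$|T-\Delta(A)|\le\sqrt{\eta\sigma}+2\Delta^*(B)+\Delta^*(A\cap\{V\le\sigma^2\}).$$
By Lemma 1 and $\eta\sigma\ge2$, the right side has norm at most $C\sqrt\eta\,\sigma\log m$.

Let $\mathcal H$ be the event that $\mathcal E$ holds, $|T-\Delta(A)|\le\theta\sigma$, and $\Delta(A)/\sigma\notin[x_1-\theta,x_2+\theta]$. Chebyshev's inequality and Lemma 2(a) show that
$$P(\mathcal H^c)^{1/2}\le\sqrt\pi+C\theta^{-1}\sqrt\eta\log m.\tag{8}$$

Write $Z=\Delta(B)I(\Delta(A)>x_2\sigma)$. On $\mathcal H$, the variables $T$ and $\Delta(A)$ are either both less than $x_1\sigma$ or both greater than $x_2\sigma$. So on $\mathcal H$, both $D_B(T)$ and $D_B(T-)$ are within $2\Delta^*(B')$ of $Z$. They are always within $2\Delta^*(B)$ of $Z$.

By (4), $R$ lies between $D(0)-D(T)$ and $D(0)-D(T-)$. Using (7), we obtain
$$|R-D_B(0)+Z|\le2\sqrt{\eta\sigma}+\Theta(A)+2\Delta^*(B')+2\Delta^*(B)I(\mathcal H^c)+|R|I(\mathcal E^c).$$
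Now take expectations, recalling that $E[R]=E[T]$ and $E[D_B(0)]=0$. Lemmas 1 and 2, Cauchy–Schwarz and (8) give (6). ∎

## 5 LINEAR SCRAMBLING

A base-2 net is *digital* if its points are indexed by $i\in\mathbb F_2^\nu$ and coordinate $j$ has digit vector $M_ji$. Here each $M_j$ is a binary matrix, padded with zero rows. Fix $t$ and $d$, and take any digital $(t,\nu,d)$-net for each large $\nu$. An example is the first $2^\nu$ points of a Sobol' sequence.

**Theorem 2** Apply linear scrambling to these nets, and let $0\le\alpha\le1$ with $\alpha<d$. There are constants $\Lambda_0=\Lambda_0(t,d)$ and $c>0$ such that the following hold.

(a) For every sufficiently large $m=2^\nu$, some continuous $w\in\mathcal W_\alpha(\Lambda_0)$ satisfies
$$\mathrm{Bias}[\widehat\xi_m]\le-c\,m^{-\gamma}(\log m)^{-\alpha}.$$

(b) There are a single continuous $w\in\mathcal W_\alpha(\Lambda_0)$ and sizes $m_1<m_2<\cdots$ such that
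$$\mathrm{Bias}[\widehat\xi_{m_j}]\le-c\,m_j^{-\gamma}(\log m_j)^{-2}\quad\text{for all }j.$$

### 5.1 Two Sets with Dependent Counts

The construction uses quadratic bent functions [20]. Taking quadratic forms whose pairwise sums are again bent is the idea behind Kerdock's codes [8].

**Lemma 3** For large $m$, there are a number $\mu\in[1/2,2^{t-1}]$ and powers of two $\ell_1,\dots,\ell_d\in[cm^{-1/d},Cm^{-1/d}]$ with the following property.

Let $J$ be a dyadic interval of length $\lambda\ge2\ell_1$. Let $\tau\le\sigma$ belong to $\{\mu4^i:i\ge0\}$, with $\sigma^2\le2^{-d-3}\lambda m$. Then $J\times[0,1)^{d-1}$ contains disjoint sets $A$ and $B$, each a union of dyadic boxes with sides $\ell_1,\dots,\ell_d$, such that $m|A|\le6\sigma^2$, $m|B|\le2\tau^2$, and
$$\Delta(A)=\sigma(\beta_1+\beta_2+\beta_3),\qquad\Delta(B)=\tau\beta_1\beta_2\beta_3,\tag{9}$$
where $\beta_1,\beta_2,\beta_3$ are independent fair signs.

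*Proof.* Call $k=(k_1,\dots,k_d)$ a *dual vector* if the $k_j$ are finitely supported binary sequences with $\sum_jM_j^\top k_j=0$. Let $\rho_j$ be the position of the last nonzero digit of $k_j$, or 0 if there is none.

Since $d(\lfloor\nu/d\rfloor+1)>\nu$, some nonzero dual vector has all $\rho_j\le\nu/d+1$. Among these, choose one that minimizes $\sum_j\rho_j$. The net property forces $\sum_j\rho_j>\nu-t$. Hence every $\rho_j>\nu/d-t-d$, which is positive for large $\nu$. Put $\ell_j=2^{-\rho_j}$ and $\mu=m\prod_j\ell_j$.

No other nonzero dual vector $k'$ is supported on the first $\rho_j$ digits of each coordinate $j$. Indeed, by minimality $k'$ would have the same last positions as $k$, and then $k+k'$ would contradict minimality. Therefore the truncated digit vectors $(x_1,\dots,x_d)$ of the net fill the hyperplane $\sum_jk_j\cdot x_j=0$, and each occurs $2\mu$ times. In particular, $1\le2\mu\le2^t$.

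Truncate $L_j$ and $S_j$ to $\rho_j$ digits. Scrambling maps the hyperplane to
$$\sum_j(L_j^{-\top}k_j)\cdot(x_j+S_j)=0.$$
The matrix $L_j^{-1}$ is again uniform among unit lower triangular matrices. So the last digit of $L_j^{-\top}k_j$ is 1, and its other digits are independent fair bits. The constant term of the equation is a further independent fair bit.

Let $z$ list the first $\rho_j-1$ digits of every coordinate $j$. For $e\in\mathbb F_2$, let $Q(z,e)$ be the box with these digits, with digit $\rho_1$ of the first coordinate equal to $e$, and with digit $\rho_j$ of coordinate $j$ equal to 0 for $j>1$. We have shown that
$$\Delta(Q(z,e))=\mu(-1)^{h_0+h\cdot z+e},\qquad(h_0,h)\text{ uniform}.\tag{10}$$

Restricting the first coordinate to $J$ fixes some digits of $z$, whose contribution we absorb into $h_0$. There remain $\lambda m/(2^d\mu)\ge4\sigma^2/\mu^2$ choices of $z$. Write $\tau=\mu2^{n_1}$ and $\sigma=\mu2^{n_1+n_2}$, so that $n_2$ is even. After setting surplus digits to zero, we can write
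$$z=(z_0,x,y,x',y'),\qquad z_0\in\mathbb F_2^2,\quad x,y\in\mathbb F_2^{n_1},\quad x',y'\in\mathbb F_2^{n_2}.$$
Split $h=(h_1,h_x,h_y,h_{x'},h_{y'})$ in the same way.

Let $\Omega$ be the $n_2\times n_2$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Then $\Omega^{-1}+\Omega^{-2}+\Omega^{-3}=0$. List the elements of $\mathbb F_2^2$ as $c_1,\dots,c_4$, and define
$$A_i=\bigcup_{z:\,z_0=c_i}Q(z,\;x\cdot y+x'\cdot\Omega^iy')\quad(i=1,2,3),\qquad B=\bigcup_{z:\,z_0=c_4,\;x'=y'=0}Q(z,\;x\cdot y).$$
With $A=A_1\cup A_2\cup A_3$, we have $m|A|=3\sigma^2/\mu\le6\sigma^2$ and $m|B|=\tau^2/\mu\le2\tau^2$.

For an invertible $n\times n$ matrix $M$, summing first over $x$ gives
$$\sum_{x,y\in\mathbb F_2^n}(-1)^{x\cdot My+f\cdot x+f'\cdot y}=2^n(-1)^{f'\cdot M^{-1}f}.$$
Thus (10) yields $\Delta(A_i)=\sigma\beta_i$ and $\Delta(B)=\tau\beta_4$, where
$$\beta_i=(-1)^{h_0+h_1\cdot c_i+h_y\cdot h_x+h_{y'}\cdot\Omega^{-i}h_{x'}}\quad(i\le3),\qquad\beta_4=(-1)^{h_0+h_1\cdot c_4+h_y\cdot h_x}.$$
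The three bits $h_0+h_1\cdot c_i$, $i\le3$, are independent and fair, and they are independent of the other blocks of $h$. So $\beta_1,\beta_2,\beta_3$ are independent fair signs. Finally, $c_1+c_2+c_3=c_4$ and the identity for $\Omega$ give $\beta_1\beta_2\beta_3=\beta_4$. ∎

### 5.2 Construction of the Response Function

For a function $g$ on the cube, let $F_g$ be the CDF of $g(\mathbf U)$. Call a continuous $g:[0,1]^d\to[0,1]$ with $p$-quantile $\zeta$ *admissible with margin $\delta>0$* if

* $F_g$ is Lipschitz and $\delta<\zeta<1-\delta$;
* $g(\mathbf u)\ge u_1$ everywhere, with equality when $u_1\ge\zeta-\delta$;
* for some $N$, every set $\{g>y\}$ is a union of at most $N$ boxes.

The second condition implies that $F_g$ has slope at least 1 on $[\zeta-\delta,1]$. The function $g(\mathbf u)=u_1$ is admissible.

**Lemma 4** Let $\alpha<d$. There are constants $c$ and $C_1\ge1$, depending only on $t$ and $d$, with the following property. Let $g$ be admissible with margin $\delta$ and $\mathrm{Lip}(F_g)\le2$. Let $m$ be sufficiently large in terms of $g$ and $\alpha$, and let $1/\log m\le\varepsilon\le\delta/8$.

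Then there is a function $\psi$ with $\alpha$-Hölder constant at most $C_1$ such that $g'=\max(g,\psi)$ is admissible,
$$0\le g'-g\le16\varepsilon,\qquad\mathrm{Lip}(F_{g'})\le\mathrm{Lip}(F_g)+C_1\varepsilon,$$
and the response $w=F_{g'}\circ g'$ satisfies $\mathrm{Bias}[\widehat\xi_m]\le-c\,\varepsilon\,m^{-\gamma}(\log m)^{-\alpha}$.

*Proof.* **Step 1: parameters.** Let $\ell=\ell_1$, and put
$$\eta=c_0\varepsilon(\log m)^{-4},\qquad a=\min\{\varepsilon,(\eta\ell)^\alpha\}\ge\eta\ell.$$
The small constant $c_0$ is chosen at the end, and the constants $C$ below do not depend on it. Let $\lambda$ be the least power of two that is at least $\max(a,2\ell)$. For large $m$ we have $\lambda\le2\varepsilon$ and $\lambda\le2a/\eta$. Choose a dyadic interval $J\subset[\zeta-3\lambda,\zeta-\lambda]$ of length $\lambda$.

Let $\sigma$ and then $\tau$ be the largest elements of $\{\mu4^i:i\ge0\}$ such that
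$$\sigma^2\le2^{-d-3}\varepsilon am,\qquad\tau^2\le\varepsilon\sigma/8.$$
Because $\alpha<d$, both grow at least like a positive power of $m$. Take $A$ and $B$ from Lemma 3. Then
$$|A\cup B|\le\varepsilon a/2,\qquad m|B|\le\varepsilon\sigma/4,\qquad g=u_1\le\zeta-a\ \text{ on }A\cup B.\tag{11}$$

**Step 2: bumps.** For each box $Q$ of $A$ or $B$, with center $\mathbf c$, write $|\mathbf u|_Q=\max_j2|u_j-c_j|/\ell_j$. The *core* of $Q$ is $\{|\mathbf u|_Q\le1-\eta\}$. For a height $h\in[\zeta,\zeta+3a]$ and a slope $s\in(0,a]$, define
$$\varphi_Q(\mathbf u)=\begin{cases}h+s(1-\eta-|\mathbf u|_Q)&\text{on the core},\\ h-(5a/\eta)(|\mathbf u|_Q-1+\eta)&\text{elsewhere}.\end{cases}$$
Then $\varphi_Q\le\zeta+4a$ everywhere, and $\varphi_Q\le\zeta-2a$ where $|\mathbf u|_Q\ge1$.

If $x=|\mathbf u|_Q\ge3$, then $\lambda\le2a/\eta$ and $\ell\le a/\eta$ give
$$\varphi_Q(\mathbf u)\le\zeta-5(x-1)a/\eta<\zeta-3\lambda-(x-1)\ell/2\le u_1.$$
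So $\varphi_Q$ exceeds $u_1$ only inside the concentric box $3Q$. This box lies in the slab $\zeta-4\lambda\le u_1\le\zeta-\lambda/2$.

The set $\{|\mathbf u|_Q\le x\}\subset\mathbb R^d$ has volume $|Q|x^d$. Hence the image under $\varphi_Q$ of Lebesgue measure on $3Q$ has density at most
$$d|Q|/s\ \text{ above }h,\qquad C\eta|Q|/a\ \text{ below }h.\tag{12}$$

For the boxes of $A$, take $h=\zeta+3a$ and $s=a$. Let $F_A$ be the CDF of the maximum of $g$ and these bumps. By (11) and (12), $\mathrm{Lip}(F_A)\le C_0$ for a constant $C_0\ge1$. For $y\ge\zeta-a$, the sets $\{\varphi_Q>y\}$ are disjoint and lie in $\{g\le y\}$, so
$$F_A(y)=F_g(y)-\sum_{Q\subset A}|\{\varphi_Q>y\}|.\tag{13}$$
Thus $F_A(\zeta)\le p$ and $F_A(\zeta+a)\ge p+a/2$.

For the boxes of $B$, choose $h\in[\zeta,\zeta+a]$ with $F_A(h)=p+2\sigma/m$, and take $s=\sigma/(4C_0m)$. Finally, put
$$\psi=\max\Big(u_1,\max_Q\varphi_Q\Big),\qquad g'=\max(g,\psi).$$

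**Step 3: regularity.** By Step 2, $0\le g'-g\le\psi-u_1\le8\lambda\le16\varepsilon$. Summing (12) over all boxes and using (11) gives $\mathrm{Lip}(F_{g'})\le\mathrm{Lip}(F_g)+C\varepsilon$.

The $p$-quantile of $g'$ is at least $\zeta$, and $g'=u_1$ when $u_1\ge\zeta-\lambda/2$. Every bump is less than 1, and its superlevel sets are boxes. Hence $g'$ is admissible with some margin.

The function $\psi$ has Lipschitz constant at most $Ca/(\eta\ell)$, which is bounded when $\alpha=1$. If $\alpha<1$, then $\lambda\le2a$ for large $m$. In that case, with $x=\|\mathbf u-\mathbf u'\|_\infty$,
$$|\psi(\mathbf u)-\psi(\mathbf u')|\le\min\{Cax/(\eta\ell),\ x+16a\}\le Cx^\alpha.$$
For the last inequality, use the first bound when $x\le\eta\ell$ and the second otherwise.

**Step 4: bias.** Formula (13) also holds for $F_{g'}$, with the sum taken over all boxes. So $F_{g'}$ has slope at least 1 on $[\zeta-a,1]$, and
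$$F_{g'}(\zeta-a)\le p-a,\qquad F_{g'}(\zeta+a)\ge p+a/2.$$
For each $|v|\le\sigma^2$, there is therefore a unique $y(v)\in(\zeta-a,\zeta+a)$ with $F_{g'}(y(v))=p+v/m$. The function $y$ is $(1/m)$-Lipschitz, and $\{V\le v\}=\{g'\le y(v)\}$.

We check the hypotheses of Proposition 1, with a constant multiple of $\eta$ in place of $\eta$.

(i) The set $\{V\le v\}\cup A\cup B$ equals $\{g\le y(v)\}$. By (3) and inclusion–exclusion, its discrepancy is at most $C2^N(\log m)^{d-1}$. This is less than $\sqrt{\eta\sigma}$ for large $m$.

(ii) The set $A\cap\{V\le\sigma^2\}$ misses the cores, so its volume is at most $d\eta|A|$. On $Q\cap\{|V|\le x\}$ with $Q\subset A$ and $x\le\sigma^2$, we have $g'=\varphi_Q\in[y(-x),y(x)]$. This interval lies below the height of the bump. Hence (12) gives $m|A\cap\{|V|\le x\}|\le C\eta x$.

(iii) On the cores of $B$, we have $F_A(g')\in[p+2\sigma/m,\ p+9\sigma/(4m)]$. Also $0\le F_A-F_{g'}\le|B|\le\sigma/(4m)$ on $[\zeta-a,1]$. So $7\sigma/4\le V\le9\sigma/4$ on these cores. The rest of $B$ has volume at most $d\eta|B|$.

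Take $x_1=7/4$, $x_2=9/4$ and $\theta=1/2$. By (9), $\Delta(A)/\sigma\in\{\pm1,\pm3\}$, so $\pi=0$. Moreover, $\Delta(A)>x_2\sigma$ exactly when all three signs are positive, and then $\Delta(B)=\tau$. Thus (6) reads
$$|E[T]+\tau/8|\le C\sqrt{\eta\sigma}\,(\log m)^2=C\sqrt{c_0\varepsilon\sigma}.$$
Since $\tau^2\ge\varepsilon\sigma/128$, a small enough $c_0$ gives $E[T]\le-\tau/16$. Finally, $a\ge c\,\varepsilon m^{-\alpha/d}(\log m)^{-4\alpha}$, so
$$\tau\ge c\,\varepsilon^{1/2}(\varepsilon am)^{1/4}\ge c\,\varepsilon\,m^{1-\gamma}(\log m)^{-\alpha}.\qquad∎$$

*Proof of Theorem 2.* Put $\Lambda_0=2C_1$. For (a), apply Lemma 4 to $g=u_1$ with a fixed $\varepsilon\le\min(\delta/8,1/C_1)$.

For (b), start from $g_0=u_1$ and $m_0=1$. Obtain $g_j$ from $g_{j-1}$ by Lemma 4, with $m=m_j$ and $\varepsilon_j=1/\log m_j$. Choose $m_j>m_{j-1}$ so large that the lemma applies and
$$C_1\varepsilon_j\le2^{-j},\qquad16\varepsilon_j\le2^{-j}/m_{j-1}.$$
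Then $\mathrm{Lip}(F_{g_j})\le2$ for every $j$. Each $g_j$ is a maximum of functions with Hölder constant at most $C_1$, so it obeys the same bound.

The $g_j$ converge uniformly to a function $g_\infty$ that satisfies both bounds, and $\sup|g_\infty-g_j|\le1/m_j$. Hence $w=F_{g_\infty}\circ g_\infty$ is continuous, lies in $\mathcal W_\alpha(\Lambda_0)$, and is within $4/m_j$ of $F_{g_j}\circ g_j$ everywhere. Order statistics are 1-Lipschitz in the supremum norm, so
$$\mathrm{Bias}[\widehat\xi_{m_j}]\le-c\,m_j^{-\gamma}(\log m_j)^{-2}+4/m_j.$$
Since $\gamma<1$, the claim follows after discarding finitely many $j$. ∎

### 5.3 Large-Sample Properties of the Averaged Estimator

Define $r^*(m)=m^{(1-\alpha/d)/2}$.

**Corollary 1** Assume the setting of Theorem 2.

(a) If $r\le r^*(m)/(\log m)^2$, then every $w\in\mathcal W_\alpha(\Lambda)$ satisfies
$$\mathrm{RMSE}[\overline\xi_{m,r}]\le Cm^{-1/2-\alpha/(2d)}r^{-1/2}.$$

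(b) Take $w$ from Theorem 2(b), let $m$ run through the sizes $m_j$, and suppose that $r/(r^*(m)(\log m)^4)\to\infty$. Then
$$P(\xi\in J_{m,r})\to0,\qquad\mathrm{RMSE}[\overline\xi_{m,r}]\big/\mathrm{RMSE}[\widetilde\xi_{m,r}]\to\infty.$$

(c) For the same $w$ and $r=m=m_j$, we have $\mathrm{RMSE}[\overline\xi_{m,r}]\ge cm^{-\gamma}(\log m)^{-2}$. The averaged MC estimator with the same $r$ and $m$ has RMSE at most $2/m$.

*Proof.* Write $\beta=\mathrm{Bias}[\widehat\xi_m]$ and $s^2=\mathrm{Var}[\widehat\xi_m]$. The averaged estimator has mean squared error $\beta^2+s^2/r$. Theorem 1 with $r=1$ gives $s^2\le Cm^{-1-\alpha/d}$. All of the RMSE claims now follow from Theorems 1 and 2 and the MC bounds in Section 2.

If the interval (1) contains $\xi$, then either $|\overline\xi_{m,r}-E[\widehat\xi_m]|\ge|\beta|/2$ or $z\widehat s/\sqrt r\ge|\beta|/2$. Since $E[\widehat s^{\,2}]=s^2$, Markov's inequality gives
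$$P(\xi\in J_{m,r})\le\frac{4(1+z^2)s^2}{r\beta^2}\le\frac{C\,r^*(m)(\log m)^4}{r}.\qquad∎$$

## 6 NESTED SCRAMBLING

Nested scrambling of a $(0,\nu,1)$-net is stratified sampling, with one independent uniform point in each interval of length $1/m$. The next bound follows from an elementary leave-one-out argument. We include it for comparison and claim no novelty for it.

**Proposition 2** For a $(0,\nu,1)$-net under nested scrambling, every $w\in\mathcal W_0$ satisfies $|\mathrm{Bias}[\widehat\xi_m]|\le1/m$.

*Proof.* Indexed by stratum, the outputs $Y_i$ are independent. Their CDFs $F_i$ are continuous and satisfy $\sum_iF_i(y)=my$ on $[0,1]$. Let $Y_{k:m}$ be the $k$-th smallest output. For $k<m$, let $Y_k^{(i)}$ be the $k$-th smallest output after deleting $Y_i$.

Almost surely, $Y_i$ is among the $k$ smallest outputs exactly when $Y_i<Y_k^{(i)}$. Hence $k=\sum_iE[F_i(Y_k^{(i)})]$. Since $Y_{k:m}\le Y_k^{(i)}\le Y_{k+1:m}$, we get $E[Y_{k:m}]\le k/m\le E[Y_{k+1:m}]$. For $k=\lceil mp\rceil$, both $p$ and $E[Y_{k:m}]$ therefore lie in $[(k-1)/m,k/m]$. ∎

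In higher dimensions, many points share each random permutation, and this dependence can again create bias.

Let $b\ge d$ be prime, and label the coordinates by $0,\dots,d-1\in\mathbb F_b$. The first $b^\nu$ points of the *Faure sequence* [5] form a $(0,\nu,d)$-net. They are indexed by the polynomials $P\in\mathbb F_b[x]$ of degree less than $\nu$. The digits of coordinate $a$ are the coefficients of $1,(x-a),(x-a)^2,\dots$ in $P$.

**Theorem 3** Let $q\ge2$. Suppose there are $z_0,\dots,z_q\in\mathbb F_b$ whose sums $z_u+z_v$, $u<v$, are distinct and lie in $\{0,\dots,d-1\}$. Apply nested scrambling to the first $m=b^{qj-1}$ Faure points, where $j$ is a sufficiently large power of $b$. Then some $w\in\mathcal W_0$, depending on $m$, satisfies
$$|\mathrm{Bias}[\widehat\xi_m]|\ge c\,m^{-3/4-1/(8q-4)}.$$

For $d\ge3$, the prime $b$ is odd, so we can solve for $z_0,z_1,z_2$ with sums $0,1,2$. This gives the lower bound $cm^{-5/6}$. Sidon sets [4] in $\{0,\dots,\lfloor(d-1)/2\rfloor\}$ allow $q$ of order $\sqrt d$, which gives the exponent $3/4+O(d^{-1/2})$. Thus $3/4$ is also the best exponent valid in all dimensions and bases for nested scrambling.

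*Proof.* **Step 1: occupied boxes.** Write
$$P(x)=\sum_{l=0}^{j-1}x^lP_l(x^j).$$
The condition $\deg P\le qj-2$ says that $\deg P_l\le q-1$ for $l<j-1$ and $\deg P_{j-1}\le q-2$. Because $j$ is a power of $b$, we have $(x-a)^j=x^j-a$. Hence
$$P\equiv\sum_lP_l(a)x^l\pmod{(x-a)^j}.$$
So the first $j$ digits of coordinate $a$ are an invertible linear function of $(P_l(a))_{l<j}$, and digit $j$ equals $P_{j-1}(a)$.

Consider a box that prescribes the first $j$ digits in each of $q$ coordinates $a$, with $j$-th digits $y_a$. By Lagrange interpolation, it contains exactly one point if
$$\sum_a\frac{y_a}{\prod_{a'\ne a}(a-a')}=0,\tag{14}$$
and it contains none otherwise. Its volume is $1/(bm)$.

The $z_u$ are distinct, since their pairwise sums are distinct and $q\ge2$. Identify each edge $e=\{u,v\}$ of the complete graph on $\{0,\dots,q\}$ with the coordinate $z_u+z_v$. Put
$$c_u=\prod_{u'\ne u}(z_u-z_{u'})^{-1},\qquad\mu_{v,e}=c_uc_v(z_u-z_v).$$
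For the $q$ edges at a vertex $v$, condition (14) is equivalent to $\sum_{e\ni v}\mu_{v,e}y_e=0$. The property we need is that
$$\mu_{u,e}=-\mu_{v,e}\ne0\quad\text{for }e=\{u,v\}.\tag{15}$$

**Step 2: the two sets.** Let $N=b^{j-1}$. For a fixed $\theta\in(0,1]$, chosen later, put
$$K=\big\lfloor(\theta^2N^{q-1})^{1/(2q-1)}\big\rfloor,\qquad\sigma^2=KN^{q-1},\qquad\tau^2=K^q.$$
As $j\to\infty$, we have $K\to\infty$, $K/N\to0$ and $\tau^2\sim\theta\sigma$. Also $\tau^2\le\theta\sigma$.

Let $K_e=K$ if $0\in e$, and $K_e=N$ otherwise. With $E_i=[i/N,\ i/N+b^{-j})$, define
$$A_v=\Big\{\mathbf u:u_e\in\bigcup_{0\le i<K_e}E_i\text{ for every }e\ni v\Big\},\qquad B=A_0,\qquad A=\bigcup_{v\ge1}A_v\setminus B.$$
Then $m|B|=\tau^2/b\le\theta\sigma$ and $m|A|\le q\sigma^2/b\le\sigma^2$. For distinct $u,v\ge1$, we have $m|A_u\cap A_v|\le m(K/N)^2=o(\sigma^2)$. By (2),
$$\Big\|\Delta(A)-\sum_{v\ge1}\Delta(A_v)\Big\|=o(\sigma).\tag{16}$$

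In coordinate $e$, the interval $E_i$ is the scrambled image of an interval of length $b^{-j}$. Let $y_e(i)$ be the $j$-th digit of that interval. Distinct pairs $(e,i)$ use different permutations at digit $j$, so the $y_e(i)$ are independent and uniform on $\mathbb F_b$. With $\omega$ a primitive $b$-th root of unity, Step 1 gives
$$\Delta(A_v)=\sum_{(i_e)}\Big[I\Big(\sum_{e\ni v}\mu_{v,e}y_e(i_e)=0\Big)-\frac1b\Big]=\frac1b\sum_{k\in\mathbb F_b\setminus\{0\}}\ \prod_{e\ni v}\ \sum_{i<K_e}\omega^{k\mu_{v,e}y_e(i)}.\tag{17}$$

**Step 3: dependence in the limit.** By the ordinary CLT, the sums $K_e^{-1/2}\sum_{i<K_e}\omega^{ky_e(i)}$, $k\ne0$, converge jointly to centered complex Gaussian variables $G_e(k)$. These satisfy
$$G_e(-k)=\overline{G_e(k)},\qquad E[G_e(k)G_{e'}(k')]=I(e=e',\ k+k'=0).$$
Define the real variables
$$\Phi_v=\frac1b\sum_{k\ne0}\prod_{e\ni v}G_e(k\mu_{v,e}),\qquad\Phi=\sum_{v\ge1}\Phi_v.$$
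By (16) and (17), $(\Delta(B)/\tau,\Delta(A)/\sigma)$ converges in distribution to $(\Phi_0,\Phi)$.

Expand $\Phi_0\Phi^q$ into monomials. By Wick's formula, each has nonnegative expectation. Consider the monomial that uses every vertex once, each time with $k=1$. By (15), it is a positive multiple of a product of squared moduli, one for each edge. Hence $E[\Phi_0\Phi^q]>0$.

The signed measure $S\mapsto E[\Phi_0I(\Phi\in S)]$ is therefore nonzero. So there is a point $x$, independent of $\theta$, with $P(\Phi=x)=0$ and
$$H=E[\Phi_0I(\Phi>x)]\ne0.$$
Since $\Delta(B)/\tau$ is bounded in $L^2$,
$$E[\Delta(B)I(\Delta(A)>x\sigma)]/\tau\to H.\tag{18}$$

**Step 4: the response.** Let $g(\mathbf u)=\min_{e\ni0}u_e$, so that $A\cup B\subset\{g<K/N\}$. Let $O$ be the complement of $A\cup B$. On $O$, put $w_0(\mathbf u)=|O\cap\{g\le g(\mathbf u)\}|$, and write $y_0=p+x\sigma/m$. Define $w$ as follows.

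* On $O$, let $w=w_0+|B|\,I(w_0>y_0)$.
* Map the $K^q$ boxes of $B$, in lexicographic order, to consecutive half-open subintervals of $[y_0,y_0+|B|)$, preserving measure.
* Map $A$ to $[1-|A|,1]$, preserving measure.

For large $m$, this gives $w\in\mathcal W_0$. We apply Proposition 1 with $\eta=\sigma^{-1/2}$, $x_1=x$ and $x_2=x+\theta$.

Because $\sigma^2/m\to0$ and $K/N\to0$, the set $\{V\le v\}\cup A\cup B$ has the form $\{g\le y\}$ for all $|v|\le\sigma^2$. This is the complement of a box, so (3) gives (i). The sets in (ii) and (iii) are empty.

We next show that $\|\Delta^*(B)\|\le(2q+1)\tau$. The box discrepancies in (17) are pairwise uncorrelated and bounded by 1. Fix the first $q-l$ box indices, and consider the union of the corresponding boxes of $B$. Let $s_l$ be the largest norm of $\Delta^*$ over such unions, so that $s_0\le1$.

Split such a union into $K$ parts according to the next index. Given the digits of all other coordinates, the discrepancies of these parts are independent and centered. Doob's inequality bounds the norm of their largest partial sum by $2K^{l/2}$. The largest contribution of an incomplete part has norm at most $K^{1/2}s_{l-1}$. Thus
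$$s_l\le2K^{l/2}+K^{1/2}s_{l-1},$$
and induction gives $s_q\le(2q+1)\tau$.

Replacing $x$ by $x_2$ changes the left side of (18) by at most $\sqrt\pi$. The first error term in (6) is $O(\sigma^{1/4}(\log m)^2)=o(\tau)$. Therefore
$$\limsup_{j\to\infty}\big|E[T]/\tau+H\big|\le(4q+3)\,P(x-\theta\le\Phi\le x+2\theta)^{1/2}.$$
For small fixed $\theta$, the right side is less than $|H|/2$. Hence $|E[T]|\ge|H|\tau/2$ for large $j$. Finally, $m=b^{q-1}N^q$ gives
$$\tau\ge c\,m^{(q-1)/(4q-2)}=c\,m^{1/4-1/(8q-4)},$$
and dividing by $m$ completes the proof. ∎

## 7 CONCLUDING REMARKS

Letting $m$ grow does remove the inconsistency found in [7], but the guarantee for scrambled nets is weaker than the one for MC. For uniformly distributed responses, averaging MC quantiles keeps an RMSE of order $(rm)^{-1/2}$ for $r$ up to order $m$. For linearly scrambled base-2 digital nets, the same guarantee ends near $r=\sqrt m$. The pooled estimator has no such restriction.

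Our examples are built for the given net, and we do not claim that typical models behave like them. Corollary 1(a) bounds the RMSE and does not assert that the interval (1) is valid below the threshold. The results also do not cover randomly shifted lattices, which need not satisfy (2) with bounded $\Gamma$.

Two questions remain. The first is the logarithmic gap between Theorems 1 and 2. The logarithm in the upper bound comes from a maximal inequality that is sharp for general pairwise independent sums [14], but we do not know whether nets attain it. The second is the exact exponent for nested scrambling in a fixed dimension $d\ge2$, in particular for Sobol' points.
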